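# Pruning in Symbolic Runtime Verification: A Short Proof by Query Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic monitor stores its knowledge of a partially observed run as a set of constraints, which it prunes after each step. Kallwies, Leucker and Sánchez proved that, for past-only Lola specifications whose readings and assumptions have bounded lookback, a pruning strategy of constant size yields a constant-memory monitor, which is sound or perfect whenever the strategy is. Memory is counted in occurrences of variables and constants. We prove this theorem with one chain of entailments, by moving the query one instant backwards. The same chain covers soundness, perfectness and every fixed lookback. We also give short proofs that perfect constant strategies exist for Boolean constraints and for linear equations, and that perfect monitors storing Boolean combinations of linear comparisons can require memory linear in the trace length.

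## 1 Introduction

This paper revisits the correctness of symbolic runtime verification under uncertainties and assumptions, as introduced by Kallwies, Leucker and Sánchez [11] for the stream language Lola [5]. A symbolic monitor collects the equations of a specification, the assumptions about the system, and the possibly imprecise readings. To keep this collection small, it repeatedly *prunes* it to a summary of the most recent stream values. The main theorem of [11] turns a guarantee about one pruning step into a guarantee about a whole run, for past-only specifications and bounded lookback. It appears there as Theorem 1 for atemporal monitors and as Theorem 2 for monitors with lookback.

*Example 1.* A tank has inflow $f$ and level $h := h[-1|0]+f[\mathit{now}]$. We assume $0\le f[\mathit{now}]\le 2$, and no readings arrive. At instant 2 we ask whether $h^2\le 6$, where superscripts denote time. This follows from the history exactly when

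$$\forall f^2,h^2.\ \bigl(h^2=h^1+f^2\ \wedge\ 0\le f^2\le 2\ \rightarrow\ h^2\le 6\bigr)$$

follows from the history up to instant 1. The displayed formula is equivalent to $h^1\le 4$, so it is a question about instant 1. A monitor that could answer every question at instant 1 has therefore kept enough information for instant 2. ∎

This step, called *regression* of the query, is the whole idea of our proof.

The proof in [11, App. B] works forwards. It projects both the full history and the monitor state onto the current variables, and maintains an inclusion between the two projections. Its central step shows that the inclusion survives adding constraints and projecting onto new variables. The history and the state have different hidden variables, so this step, written in full, assembles a model from two models that agree on their overlap. The first instant has its own calculation, perfectness is treated by analogy, and lookback is an extension.

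Our proof never projects the history and never combines models. The central step is replaced by the rule for introducing a universal quantifier. The base case compares two empty sets, and perfectness and lookback need no further argument.

*Related Work.* The framework, the monitor and the theorem are due to [11]. The framework is developed further in Kallwies' thesis [10] and in a journal version [9]. We have not consulted the proofs in these two texts, and our comparison is with [11]. The forward view is also that of belief-state monitoring [2,3,4] and logical filtering [1]. Finkbeiner et al. [8] identify a fragment with bounded measurement noise that can be monitored precisely in constant memory.

The backward step is classical. The regressed query is a weakest liberal precondition in the sense of Dijkstra [6]. Regression and its forward counterpart, progression, are standard in reasoning about actions [15,13], and the corresponding duality between forms of forgetting is studied in [7]. What we contribute is the use of this idea to shorten the proof of the monitoring theorem.

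Altogether, we provide: (1) one short proof of Theorems 1 and 2 of [11]; (2) direct proofs of the applications to Boolean constraints, linear equations and their mixture with inequalities, using strategies that introduce no variables; (3) a counting proof that the mixed language does not always admit perfect constant-memory monitors. The main theorem is proved in Section 3, and the remaining proofs are in Appendix B. No result of [11] is used.

## 2 Preliminaries

*Syntax.* A Lola specification $\varphi=(I,O,E)$ has finite sets $I$ and $O$ of typed input and output streams, and an expression $E_y$ for each $y\in O$. Expressions are built from constants, interpreted total functions and offsets $s[o|d]$. Such an offset denotes the value of $s$ at distance $o$ from the current instant, or the default $d$ if there is no such instant. We write $s[\mathit{now}]$ for offset $0$. As in [11], specifications are past-only and flattened, so all offsets in $E$ are $-1$ or $0$. *Assumptions* are finitely many Boolean stream expressions that are taken to hold at every instant. The time domain $\mathbb T$ is $\mathbb N$ or an initial segment of it.

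*Semantics.* Let $X^t=\{x^t\mid x\in I\cup O\}$ be the set of *instant variables* of time $t\in\mathbb Z$. Those with $t\notin\mathbb T$ are only placeholders. There are also infinitely many *auxiliary* variables of each type. An expression is instantiated at $t$ by replacing $s[o|d]$ with $s^{t+o}$ if $t+o\in\mathbb T$, and with $d$ otherwise.

A *constraint* is a Boolean expression over these variables. Constraint sets are finite, and the size $|C|$ of a set $C$ is its number of occurrences of variables and constants. This is the measure of [11], which does not count the bits of numbers or time indices. For a first-order formula $\alpha$, we write $C\models\alpha$ if every valuation that satisfies $C$ satisfies $\alpha$.

A *constraint language* is a set of constraints closed under injective, type-preserving renaming of variables. The set of all constraints is one example. The three fragments of [11] give three more:

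- $\mathrm{Lola}_{\mathbb B}$ has Boolean streams. Its constraints are propositional formulas.
- $\mathrm{Lola}_{\mathcal{LA}}$ has real streams with affine definitions. Its constraints are linear equations, possibly inhomogeneous.
- $\mathrm{Lola}_{\mathbb B/\mathcal{LA}}$ has both types. Its constraints are Boolean combinations of Boolean variables and comparisons ($<,\le,=$) between affine terms.

## 3 A Framework for Regressing Queries

### 3.1 Symbolic Monitors

Let $\Delta^t$ be the set of constraints that arrive at instant $t\in\mathbb T$. It consists of the equations $y=E_y$ and the assumptions, both instantiated at $t$, together with the readings received at $t$. The *history* is

$$\Phi^{-1}=\emptyset,\qquad \Phi^t=\Phi^{t-1}\cup\Delta^t .$$

At instant $t$, a *monitor* computes a constraint set $M^t$ from $M^{t-1}$ and $\Delta^t$. It has *constant memory* if $|M^t|$ is bounded independently of $t$ and of the readings. It is an *$l$-lookback monitor* if the readings and assumptions that it receives at $t$ mention only $X^{t-l},\dots,X^t$. For $l=0$ it is called *atemporal*.

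**Definition 1 (Sound and perfect monitors [11]).** A monitor is *sound* if $M^t\models\alpha$ implies $\Phi^t\models\alpha$, for all readings, all $t$ and all predicates $\alpha$ over $X^t$. It is *perfect* if the converse holds as well.

### 3.2 Pruning

For a finite set $R$ of *relevant* variables, let $[\![C]\!]_R$ be the set of assignments to $R$ that extend to a valuation satisfying $C$.

**Definition 2 (Pruning strategy [11]).** A *pruning strategy* for a language $\mathcal L$ and relevant variables $R$ maps each finite $C\subseteq\mathcal L$ to a finite $\mathcal P(C)\subseteq\mathcal L$ with $|\mathcal P(C)|\le|C|$. It is

- *sound* if $[\![C]\!]_R\subseteq[\![\mathcal P(C)]\!]_R$ for all $C$,
- *perfect* if $[\![C]\!]_R=[\![\mathcal P(C)]\!]_R$ for all $C$,
- *constant*, with bound $c$, if $|\mathcal P(C)|\le c$ for all $C$.

For lookback $l$, fix a window length $w\ge\max(1,l)$. The relevant variables at time $t$ are $R^t=X^{t-w+1}\cup\dots\cup X^t$. By the choice of $w$,

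$$\operatorname{vars}(\Delta^t)\cup R^t\ \subseteq\ R^{t-1}\cup X^t. \tag{1}$$

Shifting time indices turns a strategy $\mathcal P$ for $R^0$ into a strategy $\mathcal P^t$ for $R^t$. In the output of $\mathcal P^t$, we rename the variables outside $R^t$ to distinct auxiliary variables. This changes neither its size nor its set $[\![\cdot]\!]_{R^t}$, and it ensures that no future instant variable occurs (see Appendix A).

### 3.3 The Monitoring Theorem

The monitor adds the new constraints and prunes:

$$M^{-1}=\emptyset,\qquad M^t=\mathcal P^t(M^{t-1}\cup\Delta^t). \tag{2}$$

**Theorem 1.** *Let $\varphi$ be a specification with offsets in $\{-1,0\}$, with readings and assumptions of lookback $l\ge0$, and let $\mathcal L$ be a constraint language that includes every $\Delta^t$. Let $\mathcal P$ be a constant pruning strategy for $\mathcal L$ and $R^0$. Then (2) is a constant-memory $l$-lookback monitor, and*

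- *it is sound if $\mathcal P$ is sound,*
- *it is perfect if $\mathcal P$ is perfect.*

*Proof.* The bound of $\mathcal P$ is a bound on every $|M^t|$.

Call a first-order formula a *$t$-query* if its free variables lie in $R^t$. Every predicate over $X^t$ is a $t$-query. Let $\mathcal P$ be sound. We show by induction on $t\ge-1$ that $M^t\models\alpha$ implies $\Phi^t\models\alpha$ for all $t$-queries $\alpha$, with equivalence if $\mathcal P$ is perfect.

For $t=-1$ both sets are empty. For $t\ge0$ and a $t$-query $\alpha$, put

$$\beta\ =\ \forall X^t.\ \Bigl(\bigwedge\Delta^t\rightarrow\alpha\Bigr).$$

By (1), $\beta$ is a $(t-1)$-query, and

$$M^t\models\alpha\ \overset{(a)}{\Longrightarrow}\ M^{t-1}\cup\Delta^t\models\alpha\ \overset{(b)}{\iff}\ M^{t-1}\models\beta\ \overset{(c)}{\Longrightarrow}\ \Phi^{t-1}\models\beta\ \overset{(b)}{\iff}\ \Phi^t\models\alpha .$$

Step (a) is the soundness of $\mathcal P^t$, since $C\models\alpha$ says that $\alpha$ holds throughout $[\![C]\!]_{R^t}$. The steps (b) are the introduction and elimination rules for $\rightarrow$ and $\forall$, which apply because neither $M^{t-1}$ nor $\Phi^{t-1}$ mentions $X^t$. Step (c) is the induction hypothesis. If $\mathcal P$ is perfect, then (a) and (c) are equivalences. ∎

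With $\mathcal L$ the set of all constraints, the case $l=0$, $w=1$ is Theorem 1 of [11], and the case of general $l$ is its Theorem 2. The formula $\beta$ occurs only in the proof. It is never stored or pruned, so it need not belong to $\mathcal L$, and the data theory need not admit quantifier elimination.

## 4 The Theorem at Work

### 4.1 Application to Lola Fragments

Let $R=\{r_1,\dots,r_m\}$ with $m\ge1$. The strategies of [11] parametrize the possible values of $R$ by fresh variables. It is enough to store consequences of $C$ over $R$ itself. In each construction below, we return $C$ unchanged if the result would be larger than $C$. This ensures $|\mathcal P(C)|\le|C|$ and preserves soundness, perfectness and the size bound.

**$\mathrm{Lola}_{\mathbb B}$.** For each assignment $a\in\mathbb B^m\setminus[\![C]\!]_R$, store the clause over $R$ that is false exactly at $a$. For example, $\{r_1=u\wedge v,\ r_2=u\vee v\}$ becomes $\{\neg r_1\vee r_2\}$.

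**Lemma 1.** *For propositional constraints this strategy is perfect and constant, with bound $m2^m$.*

**$\mathrm{Lola}_{\mathcal{LA}}$.** While some equation has a nonzero coefficient on a variable $z\notin R$, solve it for $z$, substitute the result into the other equations, and discard it. Then keep a maximal linearly independent subset of the remaining equations. For example, $\{r_1=u+v,\ r_2=2u+2v+1\}$ becomes $\{r_2=2r_1+1\}$. This is Gaussian elimination, used as in Karr's analysis of affine relations [12].

**Lemma 2.** *For linear equations this strategy is perfect and constant, with bound $(m+1)(2m+1)$.*

Now consider a specification with $n$ streams and lookback $l$, and put $m=n\max(1,l)$. Theorem 1 gives a perfect monitor of size at most $m2^m$ for $\mathrm{Lola}_{\mathbb B}$. It gives one of size at most $(m+1)(2m+1)$ for $\mathrm{Lola}_{\mathcal{LA}}$, provided that the readings and assumptions are linear equations. This allows exact and missing readings. Interval readings belong to the mixed language.

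**$\mathrm{Lola}_{\mathbb B/\mathcal{LA}}$.** In [11], a family of polygons is used to argue that perfect constant pruning is impossible for this fragment. A disjunctive assumption allows a counting argument, which also accounts for auxiliary variables.

**Proposition 1.** *Consider $x:=2\cdot x[-1|0]+i[\mathit{now}]$ with the assumption $i[\mathit{now}]=0\vee i[\mathit{now}]=1$ and no readings. Every perfect monitor whose states are sets of $\mathrm{Lola}_{\mathbb B/\mathcal{LA}}$ constraints satisfies $|M^t|\ge t+1$.*

By Theorem 1, the mixed language therefore has no perfect constant strategy, already for two real relevant variables. Following [11], we obtain a sound strategy by treating the two types separately and storing:

1. the clauses of the Boolean construction for $C$ and the Boolean variables of $R$, if there are any;
2. the equations of the linear construction for the linear equations that are members of $C$ and the real variables of $R$;
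3. any at most $2m$ linear inequalities over $R$ that follow from $C$, such as lower and upper bounds.

**Lemma 3.** *For mixed constraints this strategy is sound and constant.*

### 4.2 Temporal Assumptions

Temporal assumptions enter the proof only through (1). Each stream can thus have its own window, of length at least $1$ and at least the largest lookback with which that stream is referenced. The induction also covers all $t$-queries. Choosing $w\ge d+1$ therefore extends the guarantees of Theorem 1 to predicates over the instants $t-d,\dots,t$, which is the stronger notion of monitoring mentioned in [11].

## 5 Conclusion

Under bounded lookback, a query about the current window regresses to a query about the previous one. Hence a pruning strategy that preserves the answers to such queries for one step preserves them along the whole run. This gives the monitoring theorem of [11] in its sound and perfect versions, with and without lookback. For a further data theory, what remains is to find summaries of bounded size. It would also be useful to know when such summaries are bounded in bits, which the measure used here does not address.

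## A Further Examples

*Example 2.* The renaming in Section 3.2 makes explicit the usual convention that pruning uses fresh names. In Example 1, the set

$$\{\,h^1=f^1+u,\quad 0\le f^1\le2,\quad 0\le u\le2\,\}$$

is a perfect summary of $\Phi^1$ for $R^1=\{f^1,h^1\}$. Definition 2 alone would allow $f^2$ in place of the auxiliary variable $u$. After reading $f^2=0$, the monitor would then conclude $h^2\le2$, although $f^0=f^1=2$ gives $h^2=4$. The renaming rules this out, and it provides the side condition on $M^{t-1}$ in step (b). ∎

## B Missing Proofs

*Proof of Lemma 1.* An assignment to $R$ satisfies all stored clauses exactly when it lies in $[\![C]\!]_R$. There are at most $2^m$ clauses, each of size $m$. ∎

*Proof of Lemma 2.* An elimination step removes $z$ from the system, so the loop terminates. Every solution of the old system solves the new one. Conversely, a solution of the new system solves the old one once $z$ is given the value prescribed by the discarded equation. As $z\notin R$, the set $[\![\cdot]\!]_R$ is unchanged.

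Each remaining equation has the form $a_1r_1+\dots+a_mr_m=a_0$ and size at most $2m+1$. Identify it with $(a_0,\dots,a_m)\in\mathbb R^{m+1}$. A maximal independent subset has at most $m+1$ members. Every other equation is a linear combination of these, so dropping it preserves the solution set, whether or not that set is empty. ∎

*Proof of Proposition 1.* We count convex pieces, a familiar device in mixed-integer representability (compare [14]).

In the models of $\Phi^t$, the variable $x^t$ takes exactly the values in $S=\{0,\dots,2^{t+1}-1\}$. Apply perfectness to the predicate $\bigvee_{k\in S}x^t=k$ and to each predicate $x^t\ne k$ with $k\in S$. It follows that $x^t$ takes exactly the same values in the models of $M^t$.

Let $M^t$ contain $p$ Boolean variables and $q$ comparisons of affine terms. Each comparison has size at least $2$, so $p+2q\le|M^t|$. Classify valuations by the values of these Boolean variables and, for each comparison, by the sign of the difference of its two sides. There are at most $2^p3^q\le2^{|M^t|}$ classes.

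On each class the truth value of $M^t$ is fixed, and the real variables range over a convex set. On a class of models, $x^t$ therefore ranges over an interval contained in $S$, which must be a single point. Hence $2^{t+1}=|S|\le2^{|M^t|}$. ∎

*Proof of Lemma 3.* Every constraint in the three parts mentions only $R$ and follows from $C$. It thus holds throughout $[\![C]\!]_R$, which is soundness. The three parts have sizes at most $m2^m$, $(m+1)(2m+1)$ and $2m(2m+1)$. ∎
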